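# Sharp bounds on the price of locality in fermionic readout

Claude

*Autonomous unpublished manuscript*

In the Jordan–Wigner encoding, an observable that moves $q$ out of $k$ fermions and is named after the data have been taken has a cost of order $k^{2q}$ if the qubits are measured separately. At large $k$ the known upper and lower bounds differ by factors of about 6, 200 and 9000 for $q=1,2,3$. We close these gaps in the limit of many modes. With ideal readout, and with the cost defined as the normalized worst-case second moment of an unbiased estimator, the optimum in this limit is exactly $\binom kq^2$ for $q\le3$ and every $k\ge q$. For all $q$ it is the limiting optimum among measurements that ignore the order of the modes. The protocol tests the occupations weakly until only $q$ particles are left unfound. It also estimates every $q$-body observable, with a second moment bounded by $O_q(k^{2q})$ times the squared Frobenius norm of the coefficients. Finally, we let each of the $n$ sites measure its qubits from $t$ copies jointly, with classical communication between sites. For unrestricted particle number and an error $\epsilon\le n^{-2q}/2$, the number of copies is of order $n^{2q}/(t\epsilon^2)$ for $t\le n$, and unlimited memory at the sites saves at most a further factor of order $\log(1/\epsilon)$.

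## I. INTRODUCTION

A quantum simulation of fermions ends with the estimation of correlation functions, often many of them from one data set [2, 3]. If the particle number is known, a random rotation of the orbitals before readout makes the number of copies independent of the number of modes [4–6]. Chen [1] recently showed that this independence survives when the rotation is dropped and each qubit of the Jordan–Wigner encoding is measured separately. Let there be $N$ particles in $n$ modes, and let $k=\min(N,n-N)$. By the main theorem of that work, an observable that moves $q$ particles then takes $\Theta_q(k^{2q}/\epsilon^2)$ copies, against $\Theta_q(k^q/\epsilon^2)$ with entangling measurements.

That theorem identifies the exponent, but neither the optimal cost nor the optimal measurement. It also concerns single matrix elements and one copy at a time. Chen lists the constants, sums of many terms and measurements on several copies as open problems. We address all three, with ideal readout throughout.

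1. *The many-mode cost is $\binom kq^2$ for $q\le3$.* A protocol that we call *thinning* approaches this cost for all $n$, $k$ and $q$. As $n\to\infty$, no separable measurement with unbiased estimators does better if $q\le3$. For $q=4$ the protocol is within 14% of the limiting optimum. For every $q$ it is optimal in this limit among separable measurements that ignore the order of the modes (Theorem A and Table I).

2. *For hopping terms the constant applies to all estimators.* At every filling we determine the cost within a factor of two, and this factor tends to one as $k/n\to0$. In the limit of small error and small failure probability, the same bounds govern the number of copies, with feedback and bias allowed (Corollary 1).

3. *Sums of terms obey a Frobenius-norm bound.* On states of $k$ particles, single-qubit measurements estimate every $q$-body observable with coefficient matrix $h$ with a second moment $O_q(k^{2q}\|h\|_{\rm F}^2)$ (Theorem B).

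4. *Local quantum memory saves one power of $n$ at high precision.* Let the particle number be unrestricted and the error at most $n^{-2q}/2$. Joint measurements on $t\le n$ copies at each site lower the number of copies by a factor of order $t$. Larger batches gain at most a further logarithmic factor, however many rounds of classical communication are used (Theorem C).

TABLE I. Optimal cost of local measurements for many modes. The bounds of Ref. [1] are the leading terms at large $k$ of its Lemmas 2, 5 and 6. The last column is the limit $n\to\infty$ at any fixed $k\ge q$, followed by its leading term.

| $q$ | Lower bound [1] | Upper bound [1] | Theorem A |
|---|---|---|---|
| 1 | $k^2/4$ | $3k^2/2$ | $k^2$ |
| 2 | $3k^4/1024$ | $5k^4/8$ | $\binom k2^2\sim k^4/4$ |
| 3 | $5k^6/373248$ | $7k^6/60$ | $\binom k3^2\sim k^6/36$ |

The definitions and the main theorem are in Sec. II, and the ideas behind it in Sec. III. Sections IV and V extend it to general observables and to several copies. Section VI credits earlier work, and Sec. VII lists what is not settled. The Appendices contain complete proofs.

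## II. SETTING AND MAIN RESULTS

We use the model of Ref. [1]. The modes form a chain of $n$ qubits, and $|X\rangle$ is the basis state in which the set $X$ is occupied. Flipping all qubits exchanges particles and holes, so we may take $N=k$.

*Observables.* Let $u=(u_+,u_-)$ be a pair of disjoint sets of $q$ sites, the endpoints. Number the endpoints along the chain. The string $J$ consists of the sites strictly between endpoints $2l-1$ and $2l$, for $l=1,\dots,q$. Up to a fixed sign, the product of creation operators on $u_+$ and annihilation operators on $u_-$ is the transfer operator

$$T_u=\sum_{Y}(-1)^{|Y\cap J|}\,|Y\cup u_+\rangle\langle Y\cup u_-|, \tag{1}$$

where $Y$ runs over the sets that contain no endpoint. We estimate $O=gT_u+\bar gT_u^\dagger$ with $|g|=a$, and both $u$ and $g$ are revealed after the measurements. Hopping terms are the case $q=1$.

*Measurements.* A single-copy measurement is *local* if all its effects are separable across the qubits. This includes local operations with classical communication (LOCC). We call it *order-blind* if it consists of a uniformly random, recorded relabeling of the qubits followed by a fixed local measurement. The counting protocol and the adaptive protocol of Ref. [1] are order-blind.

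*Accuracy and cost.* An unbiased single-copy estimator $f$ has the cost $\sup_\rho\mathbb E_\rho f^2/(2a^2)$, where $\rho$ ranges over the states of $k$ particles. Take the largest cost over $u$ and $g$, and then the infimum over estimators and local measurements. We call the result $C_{\rm loc}(n,k,q)$, or $C_{\rm blind}(n,k,q)$ if the measurement must be order-blind. A protocol on $M$ copies is *accurate* if, for each state and each observable, its error exceeds $\epsilon$ with probability at most $\delta$.

**Theorem A** (Optimal cost). *Let $1\le q\le k\le n/2$.*

(i) Upper bound. *For every $n$,*

$$C_{\rm loc}(n,k,q)\le C_{\rm blind}(n,k,q)\le\binom kq^2 .$$

*LOCC protocols approach this value. One fixed five-outcome measurement of every qubit, without feedback, costs at most $\mathrm e\sqrt q\binom kq^2$.*

(ii) All local measurements. *For $q\le3$,*

$$\lim_{n\to\infty}C_{\rm loc}(n,k,q)=\binom kq^2 .$$

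*For every $q$ the lower limit is at least $\binom kq^2/\kappa_q$, where $\kappa_4<1.14$ and $\kappa_q\le2q^{2q}/(2q)!$.*

(iii) Order-blind measurements. *For every $q$ and $n$,*

$$C_{\rm blind}(n,k,q)\ge\binom kq^2\,\frac{\binom{n-k}q^2}{\binom nq\binom{n-q}q},$$

*so that $C_{\rm blind}(n,k,q)\to\binom kq^2$ as $n\to\infty$.*

**Corollary 1** (Hopping terms). *Let $2\le k\le n/2$ and $\bar k=n-k$. Then*

$$C_-:=\frac{k^2\bar k^2}{(k+\bar k)^2}\ \le\ C_{\rm loc}(n,k,1)\ \le\ \frac{k^2\bar k^2}{k^2+\bar k^2}=:C_+ . \tag{2}$$

*Let $M$ be the least number of copies of an accurate protocol with local measurements, classical feedback and arbitrary estimators. As $\epsilon/a\to0$ and $\delta\to0$ at fixed $n$ and $k$,*

$$4C_--o(1)\ \le\ \frac{M\epsilon^2}{a^2\ln(1/\delta)}\ \le\ 4C_++o(1). \tag{3}$$

Unrestricted single-copy measurements have an optimal cost between $k(n-k)/(n-1)$ and $k+1$ for hopping terms [1, Corollary 1]. The price of locality, the ratio of the two optima, was known to lie between $k/4$ and $3k$. By Eq. (2), its limit points as $n\to\infty$ lie between $k-1$ and $k$.

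## III. WHY THE COST IS A SQUARED BINOMIAL COEFFICIENT

### A. Leaving particles unfound

The counting protocol of Ref. [1] selects a few sites to be read in $X$ or $Y$ and reads the others in $Z$. It pays for the small probability that the selection contains all endpoints. Thinning selects particles instead.

Every qubit is tested repeatedly with the Kraus operators

$$K_{\rm click}=\sqrt{1-z}\,|1\rangle\langle1|,\qquad K_{\rm silent}=|0\rangle\langle0|+\sqrt z\,|1\rangle\langle1| . \tag{4}$$

Testing stops when a set $F$ of $k-q$ particles has been found. For $z$ near one, the probability $p$ of stopping at exactly this number is near one. The silent outcomes multiply all positions of the remaining $q$ particles by the same amplitude, so their coherences are intact. Every site outside $F$ is now read in $X$ or $Y$ with equal probability. We record the eigenvector $|0\rangle+\xi_i|1\rangle$ by the number $\xi_i\in\{\pm1,\pm\mathrm i\}$, and write $\xi_A=\prod_{i\in A}\xi_i$. The estimate of $\langle T_u\rangle$ is

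$$\widehat T_u=\frac1p\binom kq(-1)^{|F\cap J|}\,\bar\xi_{u_+}\xi_{u_-} \tag{5}$$

if $F$ contains no endpoint. It is zero otherwise, and zero if testing did not stop at $k-q$.

A term of Eq. (1) survives the tests when $F=Y$, which is one of $\binom kq$ equally likely choices. The prefactor compensates for this. The estimate never exceeds the prefactor in modulus, so the cost is at most $\binom kq^2$ as $p\to1$.

### B. What a local outcome can reveal

Chen's lower bound uses a half-filled reference state on $2k$ modes. We spread the $k$ particles over all $n$ modes. For hopping terms this change alone gives the sharp constant.

For $q\ge2$ a second idea is needed. Some product effects carry more information about transfers than those of thinning do, because they concentrate the particles on a few sites. Such an outcome is much more likely when one of these sites is occupied than in the reference state. An estimator that relied on it would have a large second moment on other states, so these sites can be discarded.

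What remains is a diffuse cloud of some number $m\ge q$ of particles. Its information is bounded by an explicit factor times the probability that $2m$ balls leave an odd number in each of $2q$ bins. For $q\le3$ this bound is largest at $m=q$, which is the cloud that thinning produces.

## IV. GENERAL OBSERVABLES

For a set $A$ of sites, let $c_A$ be the ordered product of its annihilation operators.

**Theorem B** (Frobenius-norm bound). *Let the state have $k\ge q\ge1$ particles. There is a randomized single-qubit measurement without feedback such that every Hermitian operator $O=\sum_{|A|=|B|=q}h_{AB}\,c_A^\dagger c_B$ has an unbiased estimator with*

$$\mathbb E_\rho f^2\le \mathrm e\sqrt q\,(q+1)\,39^q\binom kq^2\|h\|_{\rm F}^2 . \tag{6}$$

*If $q=1$ and $h$ has zero diagonal, thinning gives $\mathbb E_\rho f^2\le p^{-1}k^2(\|h\|_{\rm F}^2+2\|h\|^2)$, where $\|h\|$ is the operator norm.*

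Transfers are the case $\|h\|_{\rm F}^2=2a^2$, so Theorem A shows that Eq. (6) is optimal up to a factor exponential in $q$. As an example, the occupation of a plane wave is a known constant plus a sum of about $n^2$ terms with $\|h\|_{\rm F}\le1$. The estimate of this sum has a second moment of at most $3k^2/p$ for every $n$.

## V. SEVERAL COPIES AT ONCE

A *$t$-copy protocol* processes the copies in batches of at most $t$. Each site may apply any operation to its own qubits of the batch and to its own ancillas. The sites share no entanglement, and they exchange classical messages in any finite number of rounds. Only classical information passes from one batch to the next.

**Theorem C** (Local quantum memory). *Let $n\ge2q$ and $\delta\le1/3$.*

(i) Upper bound. *For $\epsilon\le a/\sqrt n$, there is a $t$-copy protocol that is accurate on all states of the $n$ modes and uses*

$$M=O_q\!\left(\frac{n^{2q}}{\min(t,n)}\,\frac{a^2}{\epsilon^2}\log\frac1\delta\right).$$

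(ii) Lower bound. *For $\epsilon\le a/(2n^{2q})$, every $t$-copy protocol that is accurate on all states uses*

$$M=\Omega_q\!\left(\frac{n^{2q}}{\min(t,\,n\log2t)}\,\frac{a^2}{\epsilon^2}\right).$$

*With no limit on $t$, it uses $M=\Omega_q\big(n^{2q-1}a^2\epsilon^{-2}/\log(a/\epsilon)\big)$.*

(iii) Fixed particle number. *For $q\le k\le n/2$ and $\epsilon\le4^{-q}a/(2tk^q)$, every $t$-copy protocol that is accurate on the states of $k$ particles uses $M=\Omega_q\big(k^{2q}a^2/(t\epsilon^2)\big)$.*

At constant $\delta$ and $t\le n$, part (ii) matches part (i), and so does part (iii) at fixed filling.

The protocol sweeps once along the chain. It reads the first $2q-1$ endpoints directly. Each later site measures a signed sum of its $X$ or $Y$ operators weakly. The disturbance is small enough that the site can then be read in $Z$ and pass on the string. One batch thus serves all positions of the last endpoint. Part (ii) says that, up to a logarithm, no protocol extends this saving to a second endpoint.

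Some restriction on $\epsilon$ is necessary in part (ii). At fixed $\epsilon/a$ only $O(n)$ hopping terms are large. Bell measurements on two copies identify them [7], and they can then be measured one by one, with $O(n\log n)$ copies in total.

## VI. RELATION TO PREVIOUS WORK

*Single-qubit measurements.* The problem, the exponent $2q$ and the inference of the string from the particles found are due to Chen [1]. Our Lemma 3 is the calculation in Lemmas 4 and 5 of that paper, applied to all $n$ modes. The thinning estimator, the removal of concentrated sites and the evaluation of the remaining information are new. Repeated weak tests that stop when the right number of parties has dropped out were used by Fortescue and Lo to distill entanglement from $W$ states [8]. Xu *et al.* characterize block-local measurements of Pauli observables on unrestricted states [9].

*Entangling measurements.* Low introduced orbital-rotation shadows [4]. Koizumi *et al.* proved mode-independent bounds for their matrix elements [5], and West *et al.* a Frobenius-norm bound for one-body operators [6]. Theorem B is a single-qubit counterpart of the latter for all orders. King *et al.* reach a logarithmic number of copies at fixed precision with two-copy measurements that also entangle different sites [10].

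*Several copies.* Chen, Gong and Zhou show that batches of $t$ copies gain at most a factor of order $t$ at high precision [11], and Theorem C(iii) applies this principle to local measurements. It does not give the saturation at $t\approx n$ in part (ii). Lower bounds for LOCC on many copies are known for other tasks, such as inner-product estimation [12]. Weak collective measurements are a standard tool [13, 14]. So are functions that are concave in each party's variable separately [15, 16], and a classical relative of our problem is solved in Ref. [17]. Our contribution here is the matrix function of Lemma 7 and the potential built from it.

## VII. DISCUSSION

For many modes and transfers of up to three particles, the optimal local readout removes all but $q$ particles and measures the phases of the rest. The weak tests require an ancilla or an additional level at each site, and we have not analyzed their errors.

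Three gaps remain. For $q\ge4$ we have not determined whether a measurement that uses the order of the modes can beat $\binom kq^2$ in the many-mode limit. At half filling, Eq. (2) leaves a factor of two. Finally, Theorem C(ii) contains a logarithm, and its proof uses states whose particle number fluctuates. At fixed particle number we prove neither the saturation in $t$ nor a gain from memory that is independent of $n$.

## Appendix A: Proofs of Theorem A and Corollary 1

Sums over outcomes stand for integrals when the outcomes are continuous. The symbol $\mathbb E_\xi$ denotes the average over independent uniform $\xi_i\in\{\pm1,\pm\mathrm i\}$. It annihilates $\xi_i^j$ for $1\le|j|\le3$.

### 1. Upper bound

**Lemma 1** (Thinning). *Let $0\le r\le k$. For values of $p$ arbitrarily close to one, there is an order-blind LOCC measurement that either rejects or returns a pair $(F,\xi)$ with $|F|=k-r$, and whose effects on the states of $k$ particles are*

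$$E_{F,\xi}=\frac{p}{\binom kr4^{\,n-|F|}}\,|\psi_{F,\xi}\rangle\langle\psi_{F,\xi}|,\qquad |\psi_{F,\xi}\rangle=\sum_{|A|=r,\ A\cap F=\emptyset}\xi_A\,|F\cup A\rangle . \tag{A1}$$

*A fixed five-outcome measurement of every qubit gives the same effects, with $p\ge1/(\mathrm e\sqrt r)$ for $r\ge1$ and $p=1$ for $r=0$.*

*Proof.* For $r=k$ no test is needed. Otherwise, in each round apply the test (4) to all qubits that have not yet clicked. Stop after the first round that brings the number of clicks to at least $k-r$, or at a fixed maximal number of rounds. Accept if there were exactly $k-r$ clicks.

Consider an accepted history with the set of clicks $F$. Its Kraus operator annihilates $|X\rangle$ unless $F\subset X$. Each of the other $r$ particles contributes $\sqrt z$ per round, wherever it is. On states of $k$ particles the Kraus operator is therefore a multiple of $\prod_{i\in F}n_i$. By symmetry, the sum of the squared multiples over all histories is the same for every $F$. It equals $p/\binom kr$, where $p$ is the probability of acceptance. The final measurement has the effects $\frac14(|0\rangle+\xi_i|1\rangle)(\langle0|+\bar\xi_i\langle1|)$, which gives Eq. (A1).

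The rounds in which the particles would click are independent geometric variables. As $z\to1$ they are distinct with probability tending to one. With a sufficiently large maximal number of rounds, $p\to1$.

A single round with $z=r/k$ is a fixed five-outcome measurement of each qubit. For $r=0$ it has $p=1$. For $r\ge1$,

$$p=\binom kr\Big(\frac rk\Big)^r\Big(1-\frac rk\Big)^{k-r}\ge\frac{r^r\mathrm e^{-r}}{r!}\ge\frac1{\mathrm e\sqrt r}.$$

The first inequality holds because $j!\,\mathrm e^j/j^j$ increases with $j$, and the second is Stirling's bound. □

**Lemma 2** (The estimator). *For $r=q$, the estimator $f=2\,\mathrm{Re}(g\widehat T_u)$ is unbiased. Its second moment is $2a^2\mathbb E_\rho|\widehat T_u|^2\le2a^2\binom kq^2/p$.*

*Proof.* For sets $A$ and $B$ of size $q$, the average $\mathbb E_\xi[\bar\xi_{u_+}\xi_{u_-}\xi_A\bar\xi_B]$ vanishes unless $A=u_+$ and $B=u_-$. For every $F$ without endpoints, therefore,

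$$\sum_\xi\widehat T_u\,E_{F,\xi}=(-1)^{|F\cap J|}\,|F\cup u_+\rangle\langle F\cup u_-| . \tag{A2}$$

The sum over $F$ is $T_u$ restricted to $k$ particles. In $\widehat T_u^2E_{F,\xi}$, the variable of each endpoint has an exponent of modulus 1, 2 or 3. Hence $\mathbb E_\rho\widehat T_u^2=0$, which gives the expression for the second moment. Finally, $|\widehat T_u|\le\binom kq/p$, and the outcome is accepted with probability $p$. □

Lemmas 1 and 2 prove Theorem A(i).

### 2. The information in one outcome

Splitting an effect and ignoring the extra information changes no estimator. We may thus assume that each effect $E_y$ is proportional to the projector on a product vector $\bigotimes_i(\alpha_i|0\rangle+\alpha_i'|1\rangle)$.

Let $\Pi$ be the projector on $k$ particles in all $n$ modes, and let $\tau=\Pi/\binom nk$. For an outcome of positive probability put

$$\sigma_y=\frac{\Pi E_y\Pi}{\mathrm{Tr}(\Pi E_y)},\qquad \Gamma_u=\mathrm{Tr}(\sigma_yT_u),\qquad P(X)=\langle X|\sigma_y|X\rangle .$$

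Cut the chain into $2q$ consecutive blocks whose sizes differ by at most one. Let $\mathcal U$ be the set of transfers with one endpoint in each block and with the creation sites in the odd blocks. For $m\ge q$ define

$$\beta_m=\binom{2m-2q}{m-q}\Big/\binom{2m}m=\prod_{i=0}^{q-1}\frac{m-i}{2(2m-2i-1)} .$$

These numbers decrease with $m$ and lie between $4^{-q}$ and $1/2$. Set $\beta_m=0$ for $m<q$.

**Lemma 3** (After Ref. [1]). *Draw $X$ and $W$ independently from $P$, and let $\Delta$ be their symmetric difference. Then*

$$|\Gamma_u|^2=\mathbb E\big[\mathbf 1\{u_-\subset X\setminus W,\ u_+\subset W\setminus X\}\,(-1)^{|\Delta\cap J|}\big]. \tag{A3}$$

*This holds even if $J$ in Eq. (1) is an arbitrary set without endpoints. Moreover,*

$$S:=\sum_{u\in\mathcal U}|\Gamma_u|^2=\mathbb E\big[\beta_{|\Delta|/2}\,\mathbf 1\{\Delta\text{ has an odd number of sites in every block}\}\big]. \tag{A4}$$

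*In particular $S\le1$, and $S\le1/4$ for $q=1$.*

*Proof.* For a product vector, the relative phase of the configurations $Y\cup u_+$ and $Y\cup u_-$ does not depend on $Y$. Thus

$$|\Gamma_u|=\Big|\sum_Y(-1)^{|Y\cap J|}\sqrt{P(Y\cup u_+)P(Y\cup u_-)}\Big| .$$

The product form also gives $P(Y\cup u_+)P(Y'\cup u_-)=P(Y\cup u_-)P(Y'\cup u_+)$. Squaring the sum yields Eq. (A3).

Condition on $\Delta$ and $X\cap W$, and let $|\Delta|=2m$. All divisions of $\Delta$ into two equal parts $X\setminus W$ and $W\setminus X$ have the same probability. If the endpoints lie in $\Delta$, the indicator in Eq. (A3) therefore has the mean $\beta_m$. The sign is a product over the blocks. As an endpoint runs through the sites of $\Delta$ in its block, starting on the side of its string, its factor takes the values $+1,-1,+1,\dots$. These add up to one if their number is odd and to zero otherwise. This proves Eq. (A4).

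For $q=1$ we have $\beta_m\le1/2$. The numbers of particles of $X$ and $W$ in the first block are independent and identically distributed, so their parities differ with probability at most $1/2$. □

Throw $2m$ balls independently into $2q$ bins. Let $\omega_m$ be the largest probability, over all distributions on the bins, that every bin receives an odd number. Put $b_m=\beta_m\omega_m$ and $b_*=\sup_{m\ge q}b_m$. For $0<\eta<1$, call a site *light* for the outcome $y$ if $\mathrm{Tr}(\sigma_yn_i)\le\eta$, and *heavy* otherwise.

**Lemma 4** (Light sites). *The sum of $|\Gamma_u|^2$ over those $u\in\mathcal U$ whose endpoints are all light is at most $b_*+2k^2\eta$.*

*Proof.* For these $u$, the operator $T_u$ commutes with the occupations of the heavy sites. Hence $\Gamma_u$ is the average of its values in the states obtained by conditioning $\sigma_y$ on these occupations. The conditioned states again come from product vectors. By convexity it suffices to bound the average of their values of $S$.

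A light site has $\alpha_i\ne0$. Let $z_i$ be proportional to $|\alpha_i'/\alpha_i|^2$ on the light sites, with $\sum_iz_i=1$, and let $z_*=\max_iz_i$. If all these ratios vanish, the light sites are empty and the claim is trivial. Suppose that the conditioning leaves $m\ge1$ particles on the light sites. Their positions are distributed as $m$ independent draws from $z$, conditioned to be distinct.

We can therefore couple $X$ and $W$ to $2m$ independent draws, in such a way that $\Delta$ is the set of the draws whenever all of them are distinct. They fail to be distinct with probability at most $\binom{2m}2z_*$. By Eq. (A4), the conditioned state has $S\le b_*+2k^2z_*$. If $m=0$, it has $S=0$.

It remains to show that $z_*\Pr[m\ge1]\le\eta$. Let $\mathcal E_m$ be the elementary symmetric polynomial of degree $m$, and let $z'$ be $z$ without its entry $i$. Given $m\ge1$, site $i$ is occupied with probability $z_i\mathcal E_{m-1}(z')/\mathcal E_m(z)$. Since $\mathcal E_m(z')\le(1-z_i)\mathcal E_{m-1}(z')$,

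$$\mathcal E_m(z)=z_i\mathcal E_{m-1}(z')+\mathcal E_m(z')\le\mathcal E_{m-1}(z').$$

The occupation probability is thus at least $z_i$. Averaging over $m$ gives $z_i\Pr[m\ge1]\le\mathrm{Tr}(\sigma_yn_i)\le\eta$. □

**Lemma 5** (Balls and bins). *We have $b_q=(q!)^2/(2q)^{2q}$. The ratio $\kappa_q=b_*/b_q$ equals one for $q\le3$, and it satisfies $\kappa_4<1.14$ and $\kappa_q\le2q^{2q}/(2q)!$.*

*Proof.* For bin probabilities $\pi_j$, the probability that all bins are odd is $(2m)!$ times the coefficient of $x^{2m}$ in $\prod_j\sinh(\pi_jx)$. The identity

$$2\sinh(\pi x)\sinh(\pi'x)=\cosh[(\pi+\pi')x]-\cosh[(\pi-\pi')x]$$

shows that replacing two probabilities by their mean decreases no coefficient. The uniform distribution is therefore optimal, and

$$\omega_m=4^{-q}\sum_{j=0}^{2q}(-1)^j\binom{2q}j\Big(1-\frac jq\Big)^{2m}. \tag{A5}$$

For $m=q$ every bin receives one ball, so $\omega_q=(2q)!/(2q)^{2q}$, which gives $b_q$.

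There are $2^{2q-1}$ parity patterns with an even total. For uniform bins the all-odd pattern is the least likely, because each coefficient of $\sinh^2x$ is at most the corresponding coefficient of $\cosh^2x$. Hence

$$b_m\le2^{1-2q}\beta_m, \tag{A6}$$

and the right-hand side decreases with $m$. Its value at $m=q$ gives $\kappa_q\le2q^{2q}/(2q)!$, and in particular $\kappa_1=1$.

For $q=2$ we have $b_2=1/64$, while Eq. (A6) gives $b_m\le1/80$ for $m\ge3$.

For $q=3$ we have $b_3=1/1296$. Next, $\beta_4=1/35$ and $\omega_4=8!/6^8$, so that $b_4=1/1458$. For $m\ge5$, Eq. (A6) gives $b_m\le1/1344$.

For $q=4$ and $m=5,\dots,9$, Eq. (A5) gives $b_m/b_4=1.0417$, $1.1133$, $1.1393$, $1.1390$ and $1.1264$, rounded to four decimals. For $m\ge10$, Eq. (A6) gives $b_m/b_4<1.139$. □

### 3. Lower bounds

Consider a local measurement with unbiased estimators of cost at most $C$. Let $f_1$ and $f_2$ be the estimators for $g=a$ and $g=\mathrm ia$, and now put $\widehat T_u=(f_1-\mathrm if_2)/(2a)$. Then $\mathbb E_\rho|\widehat T_u|^2\le C$ for every state of $k$ particles. Unbiasedness means that $\sum_y\widehat T_u(y)\,\Pi E_y\Pi=\Pi T_u\Pi$. Multiplying by $\tau T_u^\dagger$ and taking the trace gives

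$$\mathbb E_\tau\big[\widehat T_u\overline{\Gamma_u}\,\big]=s,\qquad s:=\mathrm{Tr}(\tau T_u^\dagger T_u)=\frac{\binom kq\binom{n-k}q}{\binom nq\binom{n-q}q}. \tag{A7}$$

*Proof of Theorem A(ii).* The operator $\tau n_i$ is $k/n$ times a state of $k$ particles. Therefore

$$\mathbb E_\tau\big[|\widehat T_u|^2\mathbf 1\{i\text{ is heavy}\}\big]\le\frac1\eta\sum_y|\widehat T_u(y)|^2\,\mathrm{Tr}(E_y\tau n_i)\le\frac{Ck}{n\eta}.$$

Split the expectation in Eq. (A7) according to whether all $2q$ endpoints are light, and apply the Cauchy–Schwarz inequality to both parts:

$$\frac s{\sqrt C}\le\Big(\mathbb E_\tau\big[|\Gamma_u|^2\mathbf 1\{\text{all light}\}\big]\Big)^{1/2}+\Big(\frac{2qk}{n\eta}\,\mathbb E_\tau|\Gamma_u|^2\Big)^{1/2}.$$

Average over $u\in\mathcal U$. The concavity of the square root and Lemmas 3 and 4 give

$$s\sqrt{|\mathcal U|/C}\le\sqrt{b_*+2k^2\eta}+\sqrt{2qk/(n\eta)} .$$

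Take $\eta=n^{-1/2}$ and let $n\to\infty$. Since $s\sim q!\binom kq/n^q$ and $|\mathcal U|\sim(n/2q)^{2q}$, we have $s^2|\mathcal U|\to\binom kq^2b_q$. Hence $\liminf C_{\rm loc}\ge\binom kq^2/\kappa_q$. Lemma 5 and part (i) finish the proof. □

*Proof of Theorem A(iii).* For each $\ell=0,\dots,n-2q$, choose a transfer whose string has $\ell$ sites. Equation (A7) gives $s^2\le C\,\mathbb E_\tau|\Gamma_u|^2$ for it. The random relabeling turns it into an operator of the form (1) with uniformly random $u$ and a uniformly random set $J$ of $\ell$ other sites. In the state $\tau$, the relabeling is independent of the outcome of the fixed measurement.

Average over $\ell$ with the distribution $\mathrm{Bin}(n-2q,1/2)$. Then $J$ is a uniformly random subset of the sites that are not endpoints. The sign in Eq. (A3) averages to zero unless $\Delta$ consists of the endpoints alone, so

$$\mathbb E_J|\Gamma_u|^2=\Pr[X\setminus W=u_-,\ W\setminus X=u_+].$$

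These probabilities add up to at most one over the $\binom nq\binom{n-q}q$ values of $u$. Thus $C\ge s^2\binom nq\binom{n-q}q$, as claimed. □

### 4. Hopping terms

*Proof of Corollary 1. Cost.* For $q=1$, square Eq. (A7), apply the Cauchy–Schwarz inequality and sum over $\mathcal U$. Lemma 3 gives $C\ge4|\mathcal U|s^2$. Here $|\mathcal U|=\lfloor n^2/4\rfloor$ and $s=k\bar k/[n(n-1)]$, so $4|\mathcal U|s^2\ge C_-$.

For thinning, $|\widehat T_u|^2$ does not depend on $\xi$, so its mean depends only on the diagonal of $\rho$. As $p\to1$ this mean is $k^2$, $k$ or $0$ on a configuration with zero, one or two occupied endpoints. Lemmas 1 and 2 do not use $k\le n/2$, so we may also thin the holes, which gives $0$, $\bar k$ or $\bar k^2$. Thin the particles with probability $\bar k^2/(k^2+\bar k^2)$ and the holes otherwise. The three values become $C_+$, $C_+(1/k+1/\bar k)$ and $C_+$. None exceeds $C_+$ for $k\ge2$.

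*Copies, upper bound.* These estimators are bounded by a constant times $a$, and their variance is at most $2a^2C_+/p$. Bernstein's inequality for the sample mean, followed by $p\to1$, gives the right-hand side of Eq. (3).

*Copies, lower bound.* Take the $2|\mathcal U|$ observables with $u\in\mathcal U$ and $g\in\{a,\mathrm ia\}$, and put $\phi_O(y)=\mathrm{Tr}(\sigma_yO)/a$. For every local measurement, $\phi_O$ has zero mean in $\tau$, and $\sum_O\phi_O^2=4S\le1$.

Fix $0<\gamma<1$ and let $\vartheta=(1+\gamma)\epsilon/(2as)$, which is less than one for small $\epsilon/a$. The states $\tau(1\pm\vartheta O/a)$ have $\langle O\rangle=\pm(1+\gamma)\epsilon$. Relative to $\tau$, they give a record $y_1,\dots,y_M$ the likelihood ratio $\prod_m[1\pm\vartheta\phi_O(y_m)]$, also in the presence of feedback.

Let $Z=\sum_m\phi_O(y_m)$, $Q=\sum_m\phi_O(y_m)^2$ and $v=M/(2|\mathcal U|)$. Some $O$ has $\mathbb E_\tau Q\le v$. Since $Z$ is a sum of martingale differences, also $\mathbb E_\tau Z^2\le v$. By Markov's inequality, the event

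$$Q\le v/(1-\gamma),\qquad |Z|\le\sqrt{2v/\gamma}$$

has probability at least $\gamma/2$ in $\tau$. On a part of it with probability at least $\gamma/4$, the estimate is either always nonnegative or always negative. This part is an error for one of the two states.

For $|x|\le\vartheta$ we have $\ln(1+x)\ge x-x^2/[2(1-\vartheta)]$. Bounding the likelihood ratio on that part therefore gives

$$\ln\frac\gamma{4\delta}\le\sqrt{\frac{2\vartheta^2v}\gamma}+\frac{\vartheta^2v}{2(1-\vartheta)(1-\gamma)} .$$

In the limit, $\vartheta^2v\ge[2(1-\gamma)-o(1)]\ln(1/\delta)$. Inserting $\vartheta$ and $v$ and letting $\gamma\to0$ yields $M\ge[16|\mathcal U|s^2-o(1)]\,a^2\epsilon^{-2}\ln(1/\delta)$. □

## Appendix B: Proof of Theorem B

We use Bonami's inequality [18]: a real polynomial $G$ of degree at most $d$ in independent uniform signs satisfies $\|G\|_4^2\le3^d\|G\|_2^2$. Applying it to the real and imaginary parts extends it to complex coefficients. It also holds for polynomials in $\xi$ and $\bar\xi$, because $\xi_j$ is distributed as $(1+\mathrm i)(x_j+\mathrm ix_j')/2$ with independent signs $x_j$ and $x_j'$.

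*The estimator.* Let $h^{(r)}$ be the part of $h$ with $|A\setminus B|=r$. Such a term is $c_A^\dagger c_B=\pm T_u\prod_{i\in D}n_i$, where $D=A\cap B$ and $u=(A\setminus B,B\setminus A)$ has order $r$. Apply the single-round measurement of Lemma 1 with this $r$. By Eq. (A2), the quantity $\mathbf 1\{D\subset F\}\widehat T_u$ is unbiased for $T_u\prod_{i\in D}n_i$. The part of $O$ with the coefficients $h^{(r)}$ thus has the unbiased estimator $f_r=p^{-1}\binom krG_F(\xi)$, with $f_r=0$ on rejection, where

$$G_F(\xi)=\sum_u\bar\xi_{u_+}\xi_{u_-}\sum_{D\subset F,\ |D|=q-r}\pm h_{D\cup u_+,\,D\cup u_-}$$

and the endpoints of $u$ lie outside $F$.

*Its second moment.* The monomials in $G_F$ are orthonormal and have degree $2r$. The Cauchy–Schwarz inequality for the inner sum gives $\|G_F\|_2^2\le\binom{k-r}{q-r}\|h^{(r)}\|_{\rm F}^2$.

It suffices to consider a pure state $\varphi$. The amplitude $\varphi_F(\xi)=\langle\psi_{F,\xi}|\varphi\rangle$ has degree $r$. Each configuration contains $\binom kr$ sets $F$, so $\sum_F\|\varphi_F\|_2^2=\binom kr$. Therefore

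$$\begin{aligned}\mathbb E|f_r|^2&=\frac1p\binom kr\sum_F\mathbb E_\xi|\varphi_F|^2|G_F|^2\le\frac1p\binom kr\sum_F\|\varphi_F\|_4^2\|G_F\|_4^2\\&\le\frac{27^r}p\binom kr^2\binom{k-r}{q-r}\|h^{(r)}\|_{\rm F}^2 .\end{aligned} \tag{B1}$$

Since $\binom kr\binom{k-r}{q-r}=\binom kq\binom qr$, the product of binomial coefficients is at most $\binom kq^2\binom qr^2$. Also $27^r\binom qr^2\le(1+\sqrt{27})^{2q}\le39^q$ and $1/p\le\mathrm e\sqrt q$. Choose $r$ uniformly from $\{0,\dots,q\}$ and return $(q+1)\,\mathrm{Re}f_r$. This proves Eq. (6).

*One-body operators.* For $q=1$ and zero diagonal, $G_F=\sum_{ij}h'_{ij}\bar\xi_i\xi_j$. Here $h'$ is the restriction of $h$ to the sites outside $F$, conjugated by the diagonal matrix of the signs $(-1)^{|F\cap[1,i)|}$. Direct averaging shows that $\mathbb E_\xi[\xi_i\bar\xi_jG_F^2]$ equals $\|h'\|_{\rm F}^2$ for $i=j$ and $2(h'^2)_{ij}$ for $i\ne j$. The diagonal of $h'^2$ is nonnegative, so

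$$\mathbb E_\xi|\varphi_F|^2G_F^2\le(\|h\|_{\rm F}^2+2\|h\|^2)\,\|\varphi_F\|_2^2 .$$

Inserting this into the equality in Eq. (B1) gives the last claim. □

## Appendix C: Proof of Theorem C

We repeatedly use the fact that the squared expectations of pairwise anticommuting Pauli operators add up to at most one.

### 1. Upper bound

A transfer operator is a combination of $4^q$ Pauli strings with coefficients of modulus $4^{-q}$. Each string has $X$ or $Y$ at the endpoints and $Z$ on $J$. A *setting* specifies the first $2q-1$ endpoints and the letters at all $2q$ endpoints. In a given setting, let $P_l$ be the string whose last endpoint is $l$. These strings anticommute pairwise.

**Lemma 6** (One sweep). *For $t\le n$, one batch of $t$ copies gives unbiased estimates of all $\langle P_l\rangle$ of a setting, each with a variance of at most $4\mathrm e\,n/t^2$.*

*Proof.* On every copy $m$, measure site by site the common part of the strings, which ends at endpoint $2q-1$. Let $s_m=\pm1$ be the product of the outcomes. Then visit the later sites $l$ in order. If the last letter is $X$, site $l$ applies the measurement with the Kraus operators

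$$(2\pi)^{-1/4}\exp\Big[-\tfrac14\Big(x_l-n^{-1/2}\sum_ms_mX_l^{(m)}\Big)^2\Big],\qquad x_l\in\mathbb R,$$

and likewise for $Y$. It then reads its qubits in $Z$ and multiplies each $s_m$ by the result.

Given the earlier projective outcomes, the signed sum equals $S_l=\sum_mP_l^{(m)}$. Each projective measurement commutes with the operators $S_l$ that are measured after it, so it can be postponed to the end. The $x_l$ are therefore distributed as the outcomes of successive weak measurements of the $S_l$.

When its outcome is ignored, the weak measurement of $S_j$ multiplies a matrix element between eigenvalues $\zeta$ and $\zeta'$ by $\exp[-(\zeta-\zeta')^2/(8n)]$. The random unitary $\exp(\mathrm i\alpha_jS_j/2)$ does the same if $\alpha_j$ is a centered Gaussian of variance $1/n$.

Condition on the $d\le n$ angles that precede site $l$. The copies are then independent, with a common expectation $\mu$ of $P_l$. So $\sqrt n\,x_l/t$ has the conditional mean $\mu$ and a conditional variance of at most $n/t^2+1/t$. The operator $\mathrm iP_lP_j$ commutes with all other strings of the setting, which gives

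$$\mu=\langle P_l\rangle\prod_{j<l}\cos\alpha_j+\sum_{j<l}\pm\langle\mathrm iP_lP_j\rangle\sin\alpha_j\prod_{j<j'<l}\cos\alpha_{j'} .$$

The terms are uncorrelated, and $\mathbb E\mu=\mathrm e^{-d/(2n)}\langle P_l\rangle$. The first term has a variance of at most $\sum_j\mathrm{Var}(\cos\alpha_j)\le3d/(4n^2)\le1/n$. The others contribute at most $1/n$ in total, because the operators $\mathrm iP_lP_j$ anticommute. Hence $\mathrm e^{d/(2n)}\sqrt n\,x_l/t$ is unbiased, with a variance of at most $\mathrm e\,(n/t^2+1/t+2/n)\le4\mathrm e\,n/t^2$. □

There are at most $4^qn^{2q-1}$ settings. It suffices to estimate each string within $\epsilon/(2a)$ with failure probability $4^{-q}\delta$. The median of means does so with $O_q\big([1+na^2/(t\epsilon)^2]\log(1/\delta)\big)$ batches per setting. For $t\le n$ and $\epsilon\le a/\sqrt n$, the second term in the bracket is at least one. For $t>n$ we use batches of $n$ copies. This proves part (i).

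### 2. Lower bound for unrestricted states

Let $w=2q$ and $L=\lfloor n/w\rfloor$. Take $w$ consecutive blocks of $L$ sites, and let $\mathcal U$ be the corresponding set of $L^w$ transfers. We regard each block as one party and give any remaining sites to the last party. This only enlarges the class of protocols.

For a site $i$ of a block, let $\gamma_i$ be $X_i$ times the $Z$ operators of the block to its right (odd blocks) or to its left (even blocks). The $\gamma_i$ of one block anticommute. For $u\in\mathcal U$ let $P_u$ be the product of the $\gamma_i$ at its endpoints, and define

$$\rho_\theta=2^{-n}\Big(1+\sum_{u\in\mathcal U}\theta_uP_u\Big).$$

Then $\mathrm{Tr}(\rho_\theta T_u)=4^{-q}\theta_u$. For $\|\theta\|_1\le1$ this is a separable state, being a mixture of the maximally mixed state and the states $2^{-n}(1\pm P_u)$. For a measurement with outcome probabilities $p_y(\theta)$, let $I_u(\theta)=\sum_y(\partial p_y/\partial\theta_u)^2/p_y$ be the Fisher information.

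*One party.* Consider $t$ copies of one block, and let $\mathrm{tr}$ be the normalized trace. Put

$$Q_{mm'}=\sum_i\gamma_i^{(m)}\gamma_i^{(m')},\qquad \Lambda=\Big(L^b+\sum_{m<m'}Q_{mm'}^{2b}\Big)^{1/b},\qquad b=\lceil\log_22t\rceil .$$

The function $x^{1/b}$ is operator monotone, so $\Lambda\ge L$ and $\Lambda\ge Q_{mm'}^2$ for $m\ne m'$. The terms of such a $Q_{mm'}$ commute, and under $\mathrm{tr}$ they are independent uniform signs. Hence $\mathrm{tr}\,Q_{mm'}^{2b}\le(2b-1)!!\,L^b\le(bL)^b$, and

$$\lambda_0:=\mathrm{tr}\,\Lambda\le(\mathrm{tr}\,\Lambda^b)^{1/b}\le t^{2/b}\,bL\le4bL. \tag{C1}$$

To a nonzero positive operator $E$ of this party we assign the numbers $\nu=\mathrm{tr}E$, $\lambda=\mathrm{tr}(E\Lambda)$ and $\mu=L\nu+\lambda\le2\lambda$. We also assign the real $t\times t$ matrices

$$V_{mm'}=\frac1\nu\sum_i\mathrm{tr}\big(E\gamma_i^{(m)}\big)\,\mathrm{tr}\big(E\gamma_i^{(m')}\big),\qquad G_{mm'}=\mathrm{tr}(EQ_{mm'}),$$

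$$D=G-L\nu\mathbf 1,\qquad K=G+\lambda\mathbf 1,\qquad A=DK^{-1}D,\qquad R=4\lambda\mathbf 1-\mu^2K^{-1}.$$

The matrix $D$ is the off-diagonal part of $G$. The Cauchy–Schwarz inequality for the operators $\sum_mx_m\gamma_i^{(m)}$ gives $0\le V\le G$, and therefore $K\ge\lambda\mathbf 1$.

**Lemma 7** (A convex substitute for $V$).

1. *$A\ge0$, $A$ vanishes when $E$ is the identity, and $A(\sum_yE_y)\le\sum_yA(E_y)$.*
2. *$A+R$ is linear in $E$, $0\le R\le4\lambda\mathbf 1$, and $V\le A+4\lambda\mathbf 1$.*
3. *$V_{mm}\le\nu$ and $A_{mm}\le6\nu$ for every $m$.*

*Proof. Statement 1.* For the identity, $D=0$. Further, $v^TAv=\sup_x(2x^TDv-x^TKx)$ is a supremum of linear functions of $E$, and is therefore subadditive.

*Statement 2.* We have $0\le\mu^2K^{-1}\le4\lambda\mathbf 1$, which gives the bounds on $R$. From $D=K-\mu\mathbf 1$ we obtain $A+R=K+(4\lambda-2\mu)\mathbf 1$. This is linear in $E$ and is at least $K\ge V$.

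*Statement 3.* The bound on $V_{mm}$ follows from anticommutation. For $A$ we use $A_{mm}=\sup_x(Dx)_m^2/(x^TKx)$. Let $x'$ be $x$ with its entry $m$ set to zero, and let $B=\sum_{j\ne m}x_jQ_{mj}$, so that $(Dx)_m=\mathrm{tr}(EB)$. For distinct $m$, $j$ and $j'$, anticommutation on copy $m$ gives

$$Q_{mj}Q_{mj'}+Q_{mj'}Q_{mj}=2Q_{jj'} .$$

Consequently

$$(Dx)_m^2\le\nu\,\mathrm{tr}(EB^2)\le\nu\,(\lambda|x'|^2+x'^TDx')\le\nu\,x'^TKx' .$$

In the norm defined by $K$, we have $\|x'\|_K\le\|x\|_K+|x_m|\sqrt\mu\le(1+\sqrt2)\|x\|_K$. Since $(1+\sqrt2)^2<6$, the claim follows. □

**Lemma 8** (Information in one batch). *Every LOCC measurement of the $w$ parties on $t$ copies satisfies*

$$\sum_{u\in\mathcal U}I_u(0)\le\min\big(t^2,\ w^26^w\,t\lambda_0\big).$$

*Proof.* After any history of messages, the accumulated effect is a product $E_1\otimes\dots\otimes E_w$. A step of party $j$ splits $E_j$ into positive parts and leaves the other factors unchanged. We mark the quantities of party $j$ by a subscript and omit histories with zero effect.

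For $t\times t$ matrices write $[M_1,\dots,M_w]=\sum_{m,m'}\prod_j(M_j)_{mm'}$. By the Schur product theorem, this bracket is monotone in each argument when the others are positive semidefinite. Differentiating $\rho_\theta^{\otimes t}$ at $\theta=0$ gives

$$\sum_uI_u(0)=\sum_y[V_1,\dots,V_w],$$

where $y$ runs over the complete histories. The entries of $V_j$ have modulus at most $\nu_j$, and $\sum_y\prod_j\nu_j=1$. This gives the bound $t^2$.

*Replacing $V$ by $A$.* Use $V_j\le A_j+4\lambda_j\mathbf 1$ for one party after another. A bracket that contains the identity involves only diagonal entries, so Lemma 7(3) yields

$$[V_1,\dots,V_w]\le[A_1,\dots,A_w]+4\cdot6^{w-1}t\sum_j\lambda_j\prod_{i\ne j}\nu_i . \tag{C2}$$

The last term is linear in each $E_j$. Its sum over $y$ is $4\cdot6^{w-1}wt\lambda_0$.

*The potential.* Define

$$\begin{aligned}\Phi={}&[A_1,\dots,A_w]+\sum_l[A_1,\dots,R_l,\dots,A_w]\\&+4\cdot6^{w-2}\sum_{j\ne l}(6t\nu_j-\mathrm{Tr}A_j)\,\lambda_l\prod_{i\ne j,l}\nu_i ,\end{aligned}$$

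where $R_l$ takes the place of $A_l$ and the last sum runs over ordered pairs. By Lemma 7 all terms are nonnegative.

Regard $\Phi$ as a function of one factor $E_j$. The first bracket and the bracket containing $R_j$ add up to a linear function. Collecting the other terms, $\Phi$ equals a linear function minus $\sum_{l\ne j}\mathrm{Tr}(A_jY_l)$, where

$$Y_l=4\cdot6^{w-2}\lambda_l\Big(\prod_{i\ne j,l}\nu_i\Big)\mathbf 1-R_l\circ H_l .$$

Here $\circ$ is the entrywise product, and $H_l$ is the entrywise product of the $A_i$ with $i\ne j,l$, or the matrix of ones if $w=2$.

The matrix $Y_l$ does not depend on $E_j$. It is positive semidefinite, because $R_l\circ H_l\le4\lambda_l\,\mathbf 1\circ H_l$ and the diagonal of $H_l$ is bounded by Lemma 7(3). By Lemma 7(1), splitting $E_j$ therefore cannot increase the sum of the values of $\Phi$. At the start all $A_j$ vanish, so

$$\sum_y[A_1,\dots,A_w]\le\sum_y\Phi\le4\cdot6^{w-1}w(w-1)\,t\lambda_0 .$$

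Together with Eq. (C2), this proves the second bound. □

*Proof of Theorem C(ii).* Fisher information adds over successive batches, each conditioned on the earlier outcomes. By Lemma 8 and Eq. (C1), every $t$-copy protocol on $M$ copies satisfies

$$\sum_uI_u(\theta)=O_q\big(M\min(t,L\log2t)\big) \tag{C3}$$

at $\theta=0$.

The bound extends to all $\|\theta\|_1\le1/2$ at the cost of a factor of four. Indeed, $\rho_{\theta+\theta'/2}=\frac12\rho_{2\theta}+\frac12\rho_{\theta'}$. For fixed $\theta$, the sites can replace each copy of $\rho_{\theta'}$ with probability $1/2$ by the separable state $\rho_{2\theta}$ and then run the protocol. This is again a $t$-copy protocol, and the information in its output at $\theta'=0$ is $I_u(\theta)/4$.

Let $\vartheta=4^q\epsilon/a$ and draw $\theta$ uniformly from $[-\vartheta,\vartheta]^{\mathcal U}$. The condition on $\epsilon$ ensures that $\|\theta\|_1\le1/2$. Fix all coordinates except $\theta_u$, and take $g=a$. At $\theta_u=\pm\vartheta$ we have $\langle O\rangle=\pm2\epsilon$, so accuracy forces the two distributions of the record to have a total variation distance of at least $1/3$. This distance is at most $\frac12\int_{-\vartheta}^\vartheta\sqrt{I_u}\,d\theta_u$. It follows that $\mathbb E_\theta I_u(\theta)\ge1/(9\vartheta^2)$. Summing over the $L^{2q}$ values of $u$ and comparing with Eq. (C3) gives the first claim.

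For the second, take $t=M$. Then $M\log2M=\Omega_q(M_0)$, where $M_0=n^{2q-1}a^2/\epsilon^2\le(a/\epsilon)^3$. Either $M\ge M_0$, or $\log2M=O(\log(a/\epsilon))$. □

### 3. Lower bound at fixed particle number

*Proof of Theorem C(iii).* Leave all modes after the first $2k$ empty, and use $\tau$, $\mathcal U$ and $s$ of Appendix A for these $2k$ modes. Then $s=\beta_k\ge4^{-q}$ and $(k/2q)^{2q}\le|\mathcal U|\le k^{2q}$. Put $H_u=T_u+T_u^\dagger$ and $\vartheta=\epsilon/(as)\le1/(2tk^q)$. The states $\tau(1\pm\vartheta H_u)$ have $\langle aH_u\rangle=\pm2\epsilon$.

For a batch of $t'\le t$ copies and an effect $E_y$, let $\sigma_y$ be the state proportional to $\Pi^{\otimes t'}E_y\Pi^{\otimes t'}$. Tracing out all copies but one in the occupation basis leaves a mixture of states that come from product effects. By Lemma 3 and convexity, the numbers $\phi_{u,m}=\mathrm{Tr}(\sigma_yH_u^{(m)})$ satisfy $\sum_u\phi_{u,m}^2\le4$.

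The likelihood ratio of the outcome relative to $\tau^{\otimes t'}$ is

$$1+x_u=\mathrm{Tr}\Big[\sigma_y\prod_m\big(1\pm\vartheta H_u^{(m)}\big)\Big].$$

Since $t'\vartheta\le1/2$, we have $x_u\ge-1/2$ and $|x_u\mp\vartheta\sum_m\phi_{u,m}|\le t'^2\vartheta^2$. Hence

$$\sum_ux_u^2\le8t'^2\vartheta^2+2|\mathcal U|\,t'^4\vartheta^4\le9\,t\,t'\vartheta^2 .$$

The relative entropy of the reference distribution with respect to the perturbed one is $-\mathbb E_\tau\ln(1+x_u)\le\mathbb E_\tau x_u^2$. By the chain rule, there is a $u$ for which the relative entropies of the complete records, for the two signs, add up to at most $18Mt\vartheta^2/|\mathcal U|$. The two perturbed records have a total variation distance of at least $1/3$, so Pinsker's inequality bounds this sum below by a positive constant. Thus $M=\Omega\big(|\mathcal U|/(t\vartheta^2)\big)$, which is the claim. □

---

[1] A. Chen, The price of locality in fermionic readout at fixed particle number, Research Square preprint (2026), doi:10.21203/rs.3.rs-11820903/v1.

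[2] H.-Y. Huang, R. Kueng, and J. Preskill, Predicting many properties of a quantum system from very few measurements, Nat. Phys. **16**, 1050 (2020).

[3] A. Zhao, N. C. Rubin, and A. Miyake, Fermionic partial tomography via classical shadows, Phys. Rev. Lett. **127**, 110504 (2021).

[4] G. H. Low, Classical shadows of fermions with particle number symmetry (2022), arXiv:2208.08964.

[5] Y. Koizumi, K. Wada, T. P. Takama, and N. Yoshioka, Provably efficient learning of fermionic correlations under particle-number symmetry (2026), arXiv:2606.30601.

[6] M. West, M. Cerezo, and M. Larocca, Particle-preserving fermionic shadows with mode-independent sample complexity (2026), arXiv:2606.27254.

[7] H.-Y. Huang, R. Kueng, and J. Preskill, Information-theoretic bounds on quantum advantage in machine learning, Phys. Rev. Lett. **126**, 190505 (2021).

[8] B. Fortescue and H.-K. Lo, Random bipartite entanglement from W and W-like states, Phys. Rev. Lett. **98**, 260501 (2007).

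[9] Z.-P. Xu, Q. Ye, J. Wang, G. Koßmann, A. Winter, and R. Schwonnek, Optimal strategies for shadow tomography with limited resources (2026), arXiv:2608.08429.

[10] R. King, D. Gosset, R. Kothari, and R. Babbush, Triply efficient shadow tomography, PRX Quantum **6**, 010336 (2025).

[11] S. Chen, W. Gong, and S. Zhou, Instance-optimal high-precision shadow tomography with few-copy measurements: A metrological approach (2026), arXiv:2602.04952.

[12] A. Anshu, Z. Landau, and Y. Liu, Distributed quantum inner product estimation (2021), arXiv:2111.03273.

[13] D. Poulin, Macroscopic observables, Phys. Rev. A **71**, 022102 (2005).

[14] S. Aaronson and G. N. Rothblum, Gentle measurement of quantum states and differential privacy, in *Proceedings of the 51st ACM Symposium on Theory of Computing* (2019).

[15] R. J. Aumann and S. Hart, Bi-convexity and bi-martingales, Israel J. Math. **54**, 159 (1986).

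[16] J. Liu, P. Cuff, and S. Verdú, Secret key generation with limited interaction, IEEE Trans. Inf. Theory **63**, 7358 (2017).

[17] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, Communication complexity of estimating correlations (2019), arXiv:1901.09100.

[18] R. O'Donnell, *Analysis of Boolean Functions* (Cambridge University Press, 2014), Chap. 9.
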